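# Meta-algorithm SOLO: A trichotomy for learning varieties of regular languages of known index from membership queries alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many membership queries are needed to learn the languages of a positive variety of regular languages when the index of the target is known and nothing else is given. Both the alphabet size $k$ and the bound $n$ on the index are parameters. Every positive variety has one of three types, defined through its syntactic monoids, and for $k\ge n^2$ the optimal number of queries is $k^{O(1)}$, $k^{\Theta(\log n)}$ or $k^{\Theta(n)}$ accordingly. The polynomial type consists exactly of the varieties of group languages. One deterministic observation table algorithm attains all three bounds without being told the variety. Under closure by complement, the same bounds hold for characteristic sets of positive data alone and of negative data alone, again with known index. The second part treats equivalence queries, closure under inverse non-erasing morphisms, and fixed alphabets.

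**Key words:** Exact learning, membership queries, observation table, variety, syntactic monoid

## 1 Introduction

In grammatical inference a learner has to recover a formal language from some source of information about it. For regular languages the four standard sources are membership queries (MQs), equivalence queries (EQs), positive samples and negative samples. None of them permits efficient learning of the whole class by itself [1–4], whereas several pairs do. Kasprzik [5] combined learners for three pairs into the algorithm GENMODEL, which enlarges an observation table [6] until the number of states equals the given index of the target. She conjectured that tables capture every learner based on the Myhill-Nerode relation. She also asked what has to be required of the sources when the target comes from a subclass.

We ask for which subclasses the second source can be dropped altogether. Two extreme cases are classical. Moore's combination locks force exponentially many MQs [1], while permutation automata can be learned by polynomially many experiments [7]. We answer the question for all *positive varieties* [8], the classes closed under union, intersection, quotients and inverse morphisms. These include the star-free, piecewise testable, commutative and group languages as well as the shuffle ideals.

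Suppose that the index is given and is at most $n$, and that there are $k\ge n^2$ letters. Then exactly three things can happen (Theorem 1).

| Type | Syntactic monoids | Number of MQs |
|---|---|---|
| I | all are groups | $k^{O(1)}$ |
| II | not type I, and either all are commutative, or all are Clifford monoids and some finite group divides none of them | $k^{\Theta(\log n)}$ |
| III | every other case | $k^{\Theta(n)}$ |

The lower bounds hold for randomized learners with unlimited computing power that are designed for the variety. The upper bounds are all met by one table algorithm, SOLO, which does not know the variety. In this setting, therefore, no learner of any design gains more than a polynomial over an observation table.

Section 4 gives three further results, still with known index.

- Deterministic learning from polynomially many EQs on automata of polynomial size is impossible for every nontrivial positive variety.
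- For classes closed under Boolean operations, quotients and inverse non-erasing morphisms, we characterize when polynomially many MQs suffice.
- Over a fixed alphabet, polynomial learning from MQs extends from groups to all completely regular monoids. We do not obtain a full classification for fixed alphabets.

## 2 Preliminaries

The target is a regular language $L$ over an ordered alphabet $\Sigma$ of $k\ge2$ letters. Logarithms are to base 2, and $alph(w)$ is the set of letters occurring in $w$. The *index* $I$ of $L$ is the number of states of its minimal total DFA $\mathcal A_L$. We write $q\cdot w$ for the state reached from $q$ by $w$. A set of strings *separates* $L$ if for any two distinct states of $\mathcal A_L$ it contains a string accepted from exactly one of them.

**Definition 1.** *Let $O:\Sigma^*\to\{0,1\}$ be an oracle. An* observation table *$T$ is given by finite sets* RED *and $E$ of strings, both containing $\varepsilon$. Put* BLUE $=$ RED$\,\cdot\,\Sigma\setminus$RED *and $row(x)=(O(xv))_{v\in E}$. The table is* closed *if every* BLUE *row is also a* RED *row.*

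The elements of $E$ are called *contexts*. Our RED rows will be pairwise distinct. A closed table then defines a DFA $\mathcal A_T$ with state set RED and start state $\varepsilon$. A state $r$ is accepting if $O(r)=1$, and the letter $a$ leads from $r$ to the RED string with row $row(ra)$.

The *syntactic monoid* $M_L$ consists of the maps $[w]:q\mapsto q\cdot w$ on the states of $\mathcal A_L$. Put $[x]\le[y]$ if $uxv\in L$ implies $uyv\in L$ for all $u,v$. This is a partial order compatible with multiplication. Complementing $L$ preserves the monoid and reverses the order. The exponent $\omega$ denotes a positive integer such that $s^\omega$ is idempotent for every $s$ in the monoid at hand.

**Definition 2.** *A finite monoid is* completely regular *if $s^{\omega+1}=s$ for all $s$. It is a* Clifford monoid *if, in addition, its idempotents commute with all elements. A group* divides *a monoid if it is a homomorphic image of a submonoid.*

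A group dividing a finite monoid is also an image of one of its subgroups, whose identity $e$ need not be $1$ (see [9, 10] for such standard facts). Distinct elements of a subgroup of $M_L$ are incomparable, because $e\le g$ gives $e\le g\le g^2\le\dots\le g^\omega=e$. If $M_L$ is a group, $L$ is a *group language*.

**Definition 3.** *A* positive variety *$\mathcal V$ assigns to each alphabet $\Sigma$ a set of regular languages containing $\emptyset$ and $\Sigma^*$. It is closed under finite unions and intersections, quotients $u^{-1}Lv^{-1}$, and inverse morphisms between free monoids. It is a* variety *if it is also closed under complement. Its* type *is I, II or III according to the table in Section 1.*

The complements of the languages in $\mathcal V$ form a positive variety $\overline{\mathcal V}$ of the same type.

**Lemma 1.** *Let $L\in\mathcal V$, let $h:\Sigma^*\to M_L$ be a morphism, and let $s\in M_L$. Then $\{w\mid s\le h(w)\}\in\mathcal V$.*

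Proof: Choose a string $x$ with $[x]=s$ and a morphism $\varphi$ of free monoids with $[\varphi(w)]=h(w)$. Intersect the finitely many quotients of $L$ that contain $x$, and apply $\varphi^{-1}$. □

**Lemma 2.** *A finite completely regular monoid that is not Clifford contains idempotents $e\ne f$ with either $ef=e,\ fe=f$ or $ef=f,\ fe=e$.*

Proof: Suppose there is no such pair. Let $e$ be idempotent and $s$ arbitrary. Put $f=(es)^\omega$, $g=(se)^\omega$ and $h=(ese)^\omega$. Then $h=fe=eg$, $ef=f$ and $ge=g$. It follows that $fh=h,\ hf=f$ and $hg=h,\ gh=g$, so $f=h=g$. Hence $es=(es)f=(es)fe=ese$ and $se=g(se)=eg(se)=ese$. Thus the monoid is Clifford. □

Finally we fix the learning model. Every learner is told $\Sigma$ and $I$. A query learner must stop with a correct automaton, with probability at least $2/3$ if it is randomized. Queries are counted in the worst case. For samples we follow [11].

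**Definition 4.** *A set $C\subseteq L$ is a* positive characteristic set *for a deterministic learner if the learner returns an automaton for $L$ on every finite sample $X_+$ with $C\subseteq X_+\subseteq L$.* Negative characteristic sets *are defined in the same way, with $C\subseteq X_-\subseteq\Sigma^*\setminus L$.*

Some knowledge of the index is indispensable. Without it, finitely many MQs cannot even tell $\emptyset$ from all the group languages $\{w\mid |w|\equiv-1 \bmod p\}$.

## 3 A meta-algorithm for three single information sources

### 3.1 Algorithm SOLO

SOLO receives $I$ and exactly one source: a teacher answering MQs, a positive sample $X_+$, or a negative sample $X_-$. Its oracle $O$ is, respectively, the teacher, the test $w\in X_+$, or the test $w\notin X_-$. The main loop is modelled on that of GENMODEL. As there are no counterexamples, separating contexts are drawn from a list CONTEXTS that depends only on $\Sigma$ and $I$.

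```
RED := {ε};  E := {ε};
while |RED| < I
    if T is closed SEARCH else PROMOTE;
return A_T.

procedure PROMOTE
    find the first x ∈ BLUE whose row is not a RED row;
    RED := RED ∪ {x}.

procedure SEARCH
    find the first v in CONTEXTS such that O(xv) ≠ O(rv)
        for some x ∈ BLUE, r ∈ RED with row(x) = row(r);
    E := E ∪ {v}.
```

BLUE and the rows are updated after each step. If SEARCH fails or the final table is not closed, SOLO returns an arbitrary automaton. Neither happens with a correct oracle.

To build the list we use the universal traversal sequences of Reingold, Trevisan and Vadhan for consistently labelled regular digraphs. In our terms their result reads as follows.

**Fact 1** [12]. *Given an alphabet $B$ and a number $N$, one can compute in time polynomial in $|B|$ and $N$ a string $U(B,N)\in B^*$ with the following property. Whenever the letters of $B$ act as permutations of a set of at most $N$ points, the prefixes of $U(B,N)$ take each point to every point of its orbit.*

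Put $N=I^2$. For $B=\{a_1<\dots<a_t\}\subseteq\Sigma$ let $u_B=a_1\cdots a_t$. Let $W(B)$ consist of

- the prefixes of $u_B\,U(B,N)$, and
- the strings $a_1^{j_1}\cdots a_t^{j_t}$ with all $j_i\ge1$ and $\prod_i(j_i+1)\le N$.

We set $W(\emptyset)=\{\varepsilon\}$. There are at most $N^2(\sum_{j\ge2}j^{-2})^t\le N^2$ strings of the second kind, so each $W(B)$ can be listed in time polynomial in $k$ and $I$.

CONTEXTS takes one string in turn from each of the following lists, skipping those that are exhausted:

1. $W(\Sigma)$;
2. the sets $W(B)$ for $B\subseteq\Sigma$, in order of increasing $|B|$;
3. all strings of length at most $I$, in order of increasing length.

The strings are generated only as they are needed. The third list alone separates $L$ [1].

**Lemma 3.** *If $O$ is correct and the first $\tau$ strings of CONTEXTS separate $L$, then SOLO returns $\mathcal A_L$. It consults $O$ on at most $(kI+1)(\tau+1)$ strings and runs in time polynomial in $k$, $I$ and $\tau$.*

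Proof: The RED rows stay pairwise distinct, so the RED strings reach distinct states of $\mathcal A_L$. Suppose $T$ is closed and $|\text{RED}|<I$. Then some $x\in$ BLUE reaches a different state than the RED string with the same row. Otherwise the states reached by RED would be closed under all letters and would therefore be all the states.

Hence SEARCH succeeds within the first $\tau$ strings. Afterwards some BLUE row differs from all RED rows, and the next step enlarges RED. The loop thus ends after at most $2(I-1)$ steps.

At that point RED represents every state. Each BLUE string has the row of the RED string reaching the same state, so $\mathcal A_T=\mathcal A_L$. There are at most $kI+1$ rows, and only $\varepsilon$ and the first $\tau$ strings of the list have been tried as contexts. □

### 3.2 The trichotomy

We first bound $\tau$. Let $P$ be the set of the $N$ pairs of states of $\mathcal A_L$, on which $M_L$ acts componentwise. A set $W$ *covers* $P$ if $p\cdot W=p\cdot\Sigma^*$ for every $p\in P$. Such a set separates $L$.

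For Clifford monoids we need the following lemma, proved in A.1.

**Lemma 4.** *For every finite group $\Gamma$ there is a constant $c$ with the following property. Let $X$ generate a transitive permutation group $G$ on a finite set $\Omega$, and suppose $\Gamma$ does not divide $G$. Then some subset of $X$ with at most $c\log|\Omega|$ elements generates a transitive group.*

**Lemma 5.**

*(a) If $M_L$ is a group, then $W(\Sigma)$ covers $P$.*

*(b) If $M_L$ is commutative, then the sets $W(B)$ with $|B|\le\log N$ together cover $P$.*

*(c) If $M_L$ is a Clifford monoid that $\Gamma$ does not divide, then the sets $W(B)$ with $|B|\le(c+1)\log N$ together cover $P$, where $c$ is the constant of Lemma 4.*

Proof: (a) The pair $p\cdot u_\Sigma$ lies in the orbit of $p$. Apply Fact 1.

(b) For $\mathbf j\in\mathbb N^\Sigma$ let $p\cdot\mathbf j$ be the pair reached from $p$ by any string with letter counts $\mathbf j$. Order these vectors by their sum and then lexicographically. This is a well-order compatible with addition. Let $\mathbf j$ be the least vector leading from $p$ to a given pair.

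Suppose that two vectors $\mathbf i'<\mathbf i$, both bounded by $\mathbf j$ in every coordinate, satisfy $p\cdot\mathbf i'=p\cdot\mathbf i$. Then $\mathbf j-\mathbf i+\mathbf i'$ is smaller than $\mathbf j$ and leads to the same pair, a contradiction. Hence $\prod_a(j_a+1)\le N$. The support $B$ of $\mathbf j$ therefore has at most $\log N$ letters, and $W(B)$ contains a string with counts $\mathbf j$.

(c) Fix $p$ and $w$, and let $B=alph(w)$. For $C\subseteq B$ put $e_C=\prod_{a\in C}[a]^\omega$. These are central idempotents with $e_Ce_{C'}=e_{C\cup C'}$. Complete regularity gives
$$e_C[v]=[v]\quad\text{whenever } C\subseteq alph(v).\tag{1}$$

Choose an inclusion-minimal $B_1\subseteq B$ with $p\cdot e_{B_1}=p\cdot e_B$. The pairs $p\cdot e_C$ for $C\subseteq B_1$ are distinct. Indeed, if $p\cdot e_C=p\cdot e_{C'}$ and $a\in C\setminus C'$, then multiplication by $e_{B_1\setminus\{a\}}$ gives $p\cdot e_{B_1}=p\cdot e_{B_1\setminus\{a\}}$, contradicting minimality. Thus $|B_1|\le\log N$.

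Each $a\in B$ maps $P\cdot e_B$ into itself, and $[a]^\omega$ is the identity on this set. So the letters of $B$ permute it. Let $\Omega$ be the orbit of $p\cdot e_B$ under these letters. By (1), $p\cdot w\in\Omega$. The group induced on $\Omega$ divides $M_L$, so Lemma 4 yields $B_2\subseteq B$ with $|B_2|\le c\log N$ that is transitive on $\Omega$.

Put $B'=B_1\cup B_2$. Then $p\cdot e_{B'}=p\cdot e_{B_1}e_{B'}=p\cdot e_B$, so $p\cdot u_{B'}\in\Omega$ by (1). By Fact 1, some prefix of $u_{B'}U(B',N)$ leads from $p$ to $p\cdot w$. □

For the lower bounds we use families of languages that look alike almost everywhere.

**Definition 5.** *A* lock family *of size $\ell$ consists of languages $L_b=L_0\,\triangle\,J_b$ of one common index, where $b$ takes $\ell$ values. The sets $J_b$ must be non-empty and pairwise disjoint, and must lie either all inside or all outside $L_0$.*

The complements of the members of a lock family form a lock family.

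**Lemma 6.** *Learning a lock family of size $\ell$ takes at least $\ell/2-1$ MQs, even with randomization. If the $J_b$ lie inside $L_0$, some member needs a positive characteristic set of at least $\ell/2-1$ strings. If they lie outside, the same holds for negative characteristic sets.*

Proof: Fix the random choices of a learner asking at most $q$ queries, and answer according to $L_0$. The first $q$ queries meet at most $q$ of the sets $J_b$. All other members produce the same run, whose output is right for at most one of them. Averaging over the random choices gives $(q+1)/\ell\ge2/3$.

Now let the $J_b$ lie inside $L_0$, and let $C_b$ be a positive characteristic set for $L_b$. For $b\ne b'$, either $C_b$ meets $J_{b'}$ or $C_{b'}$ meets $J_b$. Otherwise $C_b\cup C_{b'}$ would be a sample of both languages on which the learner has to return both. Hence $\sum_b|C_b|\ge\ell(\ell-1)/2$. The negative case follows by complementing. □

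**Lemma 7.** *Let $\mathcal V$ be a positive variety, $m\ge1$ and $k\ge2m$. Unless $\mathcal V$ has type I, it contains a lock family over $\Sigma$ of size $\lfloor k/m\rfloor^m$ and index at most $2^{m+1}$. If $\mathcal V$ has type III, it contains one of the same size and index at most $2m+2$.*

Proof: Choose disjoint blocks $\Sigma_1,\dots,\Sigma_m\subseteq\Sigma$ of $\lfloor k/m\rfloor\ge2$ letters each. The families are indexed by the *keys* $b=b_1\cdots b_m$ with $b_i\in\Sigma_i$. In each family the members arise from one another by renaming letters within blocks, so they have the same index. We may replace $\mathcal V$ by $\overline{\mathcal V}$ whenever convenient.

A finite monoid that is not a group has an idempotent $e\ne1$. After passing to $\overline{\mathcal V}$ if necessary, $1\not\le e$. Mapping the letters of a set $A$ to $1$ and all others to $e$, Lemma 1 gives
$$A^*\in\mathcal V\quad\text{for all }A\subseteq\Sigma.\tag{2}$$
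Take $L_0=\bigcup_i(\Sigma\setminus\Sigma_i)^*$ and $L_b=L_0\cup alph(b)^*$. Then $J_b=\{w\mid alph(w)=alph(b)\}$. An automaton for $L_b$ only has to record which blocks it has met and whether it has met a letter outside the key. This proves the first claim.

Let $\mathcal V$ have type III. Then some syntactic monoid is not a group and some is not commutative. Moreover, either some is not Clifford or every finite group divides one of them. By Lemma 2, one of the following four cases applies.

*Case 1: some syntactic monoid has an element $s\ne s^{\omega+1}$.* We may assume $s\not\le s^{\omega+1}$. Then $s\not\le s^j$ for all $j\ge2$, since otherwise
$$s\le s^j\le s^{2j-1}\le\dots\le s^{1+\omega(j-1)}=s^{\omega+1}.$$
Over the alphabet $\{a\}$, Lemma 1 therefore yields $\{a\}$ or $\{\varepsilon,a\}$. Taking a quotient and a union yields both $\{\varepsilon\}$ and $\{\varepsilon,a\}$. By inverse morphisms, "no letter from $A$ occurs" and "at most one position carries a letter from $A$" define languages of $\mathcal V$ for every $A\subseteq\Sigma$.

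Some syntactic monoid has elements $x,y$ with $xy\not\le yx$. For $i<j$ let $h_{ij}$ map $\Sigma_i$ to $x$, $\Sigma_j$ to $y$ and all other letters to $1$. Put
$$R_{ij}=\{w\mid xy\le h_{ij}(w)\}\cup(\Sigma\setminus\Sigma_i)^*\cup(\Sigma\setminus\Sigma_j)^*.$$
Intersect all $R_{ij}$ with the conditions that each block is used at most once and no letter outside the blocks is used. The result is
$$L_0=(\Sigma_1\cup\{\varepsilon\})\cdots(\Sigma_m\cup\{\varepsilon\})\in\mathcal V.$$
Hence $L_b=L_0\cap\bigcup_i(\Sigma\setminus\{b_i\})^*=L_0\setminus\{b\}$ lies in $\mathcal V$. An automaton for $L_b$ records the last block used and whether the input so far is a prefix of $b$. With a failure state it has at most $2m+2$ states.

*Case 2: there are idempotents $e\ne f$ with $ef=e$ and $fe=f$.* By symmetry assume $e\not\le f$. For distinct letters $a,a'$ let $h(a)=e$ and $h(a')=f$, and map all other letters to $1$. The right quotient of $\{w\mid e\le h(w)\}$ by $a'$ is the language "$a$ occurs, and its first occurrence precedes every $a'$".

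By intersecting such languages we obtain the set $J_b$ of strings whose first $m$ distinct letters are $b_1,\dots,b_m$, in this order. It is accepted with $m+2$ states by counting the key letters seen so far. Take $L_0=\emptyset$.

*Case 3: there are idempotents $e\ne f$ with $ef=f$ and $fe=e$.* Dually, $\mathcal V$ contains the languages "$a$ occurs, and its last occurrence follows every $a'$". For a string $w$, let $\lambda_i$ be the last position of $b_i$ and $\lambda_0$ the last position of a letter outside the key, with value $0$ if there is none. The condition $\lambda_0<\lambda_1<\dots<\lambda_m$ defines a language $J_b\in\mathcal V$, and these languages are pairwise disjoint.

An automaton for $J_b$ stores the largest $j$ with $\lambda_0<\dots<\lambda_j$. A letter outside the key resets $j$ to $0$. The letter $b_i$ sets $j$ to $i$ if $i\le j+1$ and leaves it unchanged otherwise. So $m+1$ states suffice. Take $L_0=\emptyset$.

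*Case 4: every finite group divides some syntactic monoid.* We may assume (2). Let $\psi$ map a subgroup $H$ of a syntactic monoid, with identity $e$, onto the symmetric group on $\{0,\dots,m\}$. Choose $h(b_i)\in H$ so that $\psi(h(b_i))$ is the transposition of $i-1$ and $i$, and map all other letters to $e$.

Let $Z$ be the set of $s\in H$ for which $\psi(s)$ takes $0$ to $m$. Then
$$h^{-1}(Z)=\bigcup_{s\in Z}\{w\mid s\le h(w)\}\in\mathcal V.$$
For non-empty $w$ the equality holds because distinct elements of $H$ are incomparable. For $w=\varepsilon$ it holds because $s\le1$ would give $s=se\le e$, whereas $e\notin Z$.

Put $J_b=h^{-1}(Z)\cap alph(b)^*$ and $L_0=\emptyset$. The language $J_b$ contains $b$ and is accepted with $m+2$ states. Every transposition is needed to move $0$ to $m$, so each $w\in J_b$ has $alph(w)=alph(b)$. Hence the $J_b$ are pairwise disjoint. □

**Theorem 1.** *Let $\mathcal V$ be a positive variety. Consider targets in $\mathcal V$ over $k\ge2$ letters whose index is given and is at most $n$.*

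*(a) SOLO identifies them from MQs alone. Its running time is $(kn)^{O(1)}$ for type I and $k^{O(n)}$ for type III. For type II it is*
$$(kn)^{O(1)}\sum_{j\le c'\log n}\binom kj,$$
*where $c'$ depends only on $\mathcal V$.*

*(b) Put $m=\lfloor\log n\rfloor-1$ for type II and $m=\lfloor n/2\rfloor-1$ for type III. If $m\ge1$ and $k\ge2m$, every learner, even a randomized one, needs at least $\frac12\lfloor k/m\rfloor^m-1$ MQs.*

*(c) If $\mathcal V$ is a variety, the same upper and lower bounds hold for the size of positive characteristic sets and for the size of negative characteristic sets. SOLO attains the upper bounds.*

*In particular, for $n\ge4$ and $k\ge n^2$ the optimal cost is $k^{O(1)}$, $k^{\Theta(\log n)}$ and $k^{\Theta(n)}$ for types I, II and III, respectively.*

Proof: Part (a) follows from Lemma 3. For type I use the first list and Lemma 5(a), for type II the second list and Lemma 5(b,c), and for type III the third list. Part (b) follows from Lemmas 6 and 7.

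For (c), let $C$ be the set of strings answered positively when SOLO learns $L$ from MQs. If $C\subseteq X_+\subseteq L$, the test $w\in X_+$ gives the correct answer to every query of that run. SOLO therefore performs the same run on $X_+$. Negative samples are symmetric. For the lower bounds, a variety contains the complements of its lock families, so both sample bounds of Lemma 6 apply.

Finally, $k\ge n^2$ implies $\lfloor k/m\rfloor\ge\sqrt k$. □

For example, the commutative languages have type II. The star-free languages, the piecewise testable languages and the shuffle ideals have type III. The Boolean combinations of languages $A^*$ and languages recognized by solvable groups have type II. If arbitrary groups are allowed in this last example, the cost becomes exponential, although group languages on their own are polynomial.

### 3.3 The relationship of SOLO to GENMODEL and other learners

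GENMODEL computes its contexts from a second source and uses $I$ only as a convenient stopping test. SOLO relies on $I$ and replaces the second source by a list. Theorem 1 does not translate the individual steps of another learner into a table, as the conjecture in [5] envisages. It shows that, in its range of parameters, such a learner can save at most a polynomial.

The upper bound for type I is essentially known. Rivest and Schapire [7] learn permutation automata by random experiments, and Ron and Rubinfeld [13] do the same for automata of small cover time. We only add the use of [12] in place of random walks. Positive answers serve as a characteristic set in the manner of Goldman and Mathias [14], and the sample bound in Lemma 6 uses the union argument of [11, 14].

The query bound in Lemma 6 is the adversary argument of Moore [1] and Angluin [2, 15]. The first family in Lemma 7 adapts Angluin's example for monotone formulas [15]. Case 1 has a known unordered counterpart: a variety of monoids that is neither commutative nor completely regular contains the syntactic monoid of $\{ab\}$ (see [16]).

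Gavaldà, Tesson and Thérien [17] also classify learning problems by monoids, but their targets are expressions and programs over a fixed known monoid. Here the monoid is unknown and may be exponentially larger than the automaton. Limits of MQs for shuffle ideals are studied in [18]. To our knowledge, the classification of all positive varieties, the bound for Clifford monoids and the existence of one learner meeting all three bounds are new.

## 4 Beyond the trichotomy – other sources, other classes, fixed alphabets

One of the four sources is still missing. Call a positive variety *nontrivial* if it contains a language other than $\emptyset$ and $\Sigma^*$. For EQs not even the group languages are an exception. The proof, in A.2, uses Angluin's method of approximate fingerprints [3].

**Theorem 2.** *For every nontrivial positive variety $\mathcal V$ there is a prime $p$ with the following property. Let a deterministic learner be given the index and ask only EQs on total DFAs with at most $H$ states. Put $r=(\lfloor\log H\rfloor+1)(\lfloor\log k\rfloor+1)$. If $1\le d\le r\le k$, the learner needs at least $(k/r)^d-1$ queries for some target in $\mathcal V$ over $k$ letters of index at most $p^d$.*

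If $H$ is polynomial in $k$ and $n$, fix $d$ and let $k$ grow. Then $r=O(\log^2k)$, and as $d$ is arbitrary, no polynomial bounds the number of EQs. Together with Theorem 1, this decides for each variety and each of the four sources whether that source alone permits polynomial learning in the models stated.

Some familiar classes, such as the locally testable languages, are closed under inverse morphisms only if these erase no letter. For such classes the polynomial case is somewhat larger.

**Theorem 3.** *Let $\mathcal W$ be a class of regular languages closed under Boolean operations, quotients and inverse non-erasing morphisms. With the index given, $\mathcal W$ can be learned from a number of MQs polynomial in $k$ and $I$ iff there is a $d$ such that, for every $L\in\mathcal W$, all strings of length at least $d$ are mapped into the minimal ideal of $M_L$. In that case SOLO learns $\mathcal W$ in polynomial time with a suitable list of contexts.*

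The condition allows, for instance, counting factors of bounded length modulo arbitrary numbers.

The lower bounds so far use growing alphabets. When $k$ is fixed, the sum in Theorem 1(a) is at most $2^k$, so type II becomes polynomial. The same happens for a large variety of type III. In a permutation automaton every string permutes all states. It is enough that every string permutes its own image, which is what complete regularity says.

**Theorem 4.** *Fix $\Sigma$ and let the index be given. With a suitable list of contexts, SOLO learns all languages with a completely regular syntactic monoid from MQs in time polynomial in $I$. The degree of the polynomial depends on $k$. If the identity $s^{\omega+1}=s$ is weakened to $s^{\omega+2}=s^2$, then $2^{\Omega(I)}$ MQs are needed as soon as $k\ge3$.*

Theorems 3 and 4 are proved in A.3. As in Theorem 1(c), their upper bounds carry over to positive and to negative characteristic sets.

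## 5 Conclusion

We have classified all positive varieties by the cost of learning from MQs alone, with the index given and the alphabet size as a parameter. The cost is polynomial for groups. It is quasi-polynomial in the remaining commutative cases and in the remaining Clifford cases that omit a finite group. In every other case it is exponential. One observation table algorithm meets all three bounds, and under closure by complement the same holds for either kind of sample.

The main question left open is a classification over a fixed alphabet, where Theorem 4 shows that type III splits further. It would also be interesting to find a proof of Lemma 4 that avoids the classification of finite simple groups, and a counterpart of Theorem 1 for tree languages.

## A Appendix

### A.1 Few generators suffice for transitivity

We use the theorem of Babai, Cameron and Pálfy in the following standard form, which depends on the classification of finite simple groups.

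**Fact 2** [19]. *For every $d$ there is a $c$ such that every primitive permutation group of degree $\nu$ that the alternating group $A_d$ does not divide has order at most $\nu^c$.*

Proof of Lemma 4: Embed $\Gamma$ in some $A_d$ and take $c$ from Fact 2. Then $A_d$ does not divide $G$. Fix $\alpha\in\Omega$ and a chain
$$G=G_0>G_1>\dots>G_t=G_\alpha$$
ending in the stabilizer of $\alpha$, with each $G_i$ maximal in $G_{i-1}$. Put $\nu_i=|G_{i-1}:G_i|$, so that $\prod_i\nu_i=|\Omega|$.

We construct sets $\emptyset=Y_0\subseteq\dots\subseteq Y_t\subseteq X$ with
$$G_i\langle Y_i\rangle=G\quad\text{and}\quad|Y_i|\le|Y_{i-1}|+c\log\nu_i.$$
Given $Y_{i-1}$, choose a set $R\subseteq\langle Y_{i-1}\rangle$ of representatives for the right cosets of $G_{i-1}$ in $G$, with $1\in R$. By Schreier's lemma, $G_{i-1}$ is generated by those of its elements that have the form $rxr'^{-1}$ with $r,r'\in R$ and $x\in X$.

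The action of $G_{i-1}$ on the right cosets of $G_i$ is primitive. By Fact 2 the induced group has order at most $\nu_i^c$. Each strict step in a chain of subgroups at least doubles the order, so the induced group is generated by the images of at most $c\log\nu_i$ of these generators. Add the corresponding elements $x$ to $Y_{i-1}$ to obtain $Y_i$.

Now $\langle Y_i\rangle\cap G_{i-1}$ contains the chosen generators and is thus transitive on the cosets of $G_i$ in $G_{i-1}$. Therefore $G_i\langle Y_i\rangle\supseteq G_{i-1}\langle Y_i\rangle=G$.

At the end $G_\alpha\langle Y_t\rangle=G$. So $\langle Y_t\rangle$ is transitive on $\Omega$, and $|Y_t|\le c\log|\Omega|$. □

### A.2 Equivalence queries alone

Proof of Theorem 2: If $\mathcal V$ does not have type I, put $p=2$ and $supp(w)=alph(w)$. Otherwise some syntactic group has an element of prime order $p$. In that case let $supp(w)$ be the set of letters whose number of occurrences in $w$ is not divisible by $p$.

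For a set $D$ of $d$ letters let $L_D=\{w\mid D\subseteq supp(w)\}$. These languages have a common index of at most $p^d$. In the first case they all lie in $\mathcal V$ or all lie in $\overline{\mathcal V}$, by (2). In the second case they lie in $\mathcal V$, by Lemma 1. Complementing targets and hypotheses does not change the number of EQs, so we may take the $L_D$ as targets.

*Claim: a total DFA with at most $H$ states that accepts all strings with support $\Sigma$ also accepts a string whose support has at most $r$ letters.*

Consider the first case. For a state $q$ let $\Lambda(q)$ be the set of letters occurring in loops at $q$. For non-empty $A\subseteq\Sigma$, repeating $u_A$ leads from any state to a state $q$ with $A\subseteq\Lambda(q)$.

Let $S\subseteq\Sigma$ be non-empty, and form $A$ by drawing $\lfloor\log H\rfloor+1$ letters independently and uniformly from $S$. If $|\Lambda(q)\cap S|\le|S|/2$, then $A\subseteq\Lambda(q)$ has probability less than $1/H$. So for some choice of $A$, every state $q$ with $A\subseteq\Lambda(q)$ satisfies $|\Lambda(q)\cap S|>|S|/2$.

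Start in the initial state with $S=\Sigma$. Choose such an $A$, move by a power of $u_A$ to such a $q$, and remove $\Lambda(q)$ from $S$. After at most $\lfloor\log k\rfloor+1$ rounds $S$ is empty. The string read so far has at most $r$ distinct letters. Inserting loops turns it into a string containing all letters without changing the state reached. Hence it is accepted.

Consider the second case. Choose a string $w$ in which every letter occurs $1$ modulo $p$ times and which ends in a state $q$ of a strongly connected component that cannot be left. Then $q$ is accepting. The letter counts modulo $p$ of the loops at $q$ form a subspace $V\subseteq\mathbb F_p^k$.

If two strings lead from $q$ to the same state, appending a path back to $q$ shows that their count vectors agree modulo $V$. Hence $\mathbb F_p^k/V$ has at most $H$ elements, and so it has a basis of at most $\log H$ images of unit vectors. Every coset of $V$ thus contains a vector with at most $\log H$ non-zero entries. Appending a suitable loop to $w$ proves the claim.

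The teacher now answers as follows. If the hypothesis rejects a string with support $\Sigma$, that string is returned, which excludes no $L_D$. Otherwise the string from the claim is returned, which excludes at most $\binom rd$ of them. The learner cannot stop correctly while two candidates remain. It therefore needs at least
$$\frac{\binom kd-1}{\binom rd}\ \ge\ (k/r)^d-1$$
queries. □

### A.3 Traversing a minimal ideal

For $B\subseteq\Sigma$ let $M_B$ be the submonoid of $M_L$ generated by $B$, and let $K_B$ be its minimal ideal. For $s\in K_B$ and $t\in M_B$ we have
$$(st)^\omega s=s.\tag{3}$$
Indeed, $sM_B$ is a minimal right ideal [10] and contains the idempotent $(st)^\omega$. It is therefore generated by this idempotent, which is then a left identity for $s$.

For a finite non-empty $F\subseteq B^*$ and $z\in B^*$, regard $\Delta=(F\cup FF)z$ as an alphabet and put
$$R(F,z)=F\,z\,\mathit{Pref}(U(\Delta,N))\,F.$$
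The prefixes are taken over $\Delta$ and then read as strings over $B$. This set can be listed in time polynomial in $N$, $|z|$ and the total length of $F$.

**Lemma 8.** *Let $[z]\in K_B$, and let $w=v_1\cdots v_t$ with $t\ge1$ and all $v_j\in B^*$. Suppose that $[v_j]\in K_B$ and $p\cdot v_j\in p\cdot F$ for all $j$ and all $p\in P$. Then $p\cdot w\in p\cdot R(F,z)$ for all $p\in P$.*

Proof: By (3), $w$ acts like $(v_1z)^\omega v_1\cdots(v_tz)^\omega v_t$. In this string, consecutive displayed copies of $z$ enclose one or two of the factors $v_j$. Follow the run from $p$, and replace each occurrence of a $v_j$ by a string of $F$ with the same effect on the current pair. This gives $p\cdot w=p\cdot fz\delta f'$ with $f,f'\in F$ and $\delta\in\Delta^*$.

Every $uz\in\Delta$ maps $P\cdot z$ into itself. It permutes this set, because $[z]([uz])^\omega=[z]$ by (3). By Fact 1 we may therefore replace $\delta$ by a prefix of $U(\Delta,N)$. □

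Proof of Theorem 3: Suppose $d\ge1$ exists. Let $z$ be any string of length $d$, and let $F$ consist of all strings with length between $d$ and $2d-1$. Every string of length at least $d$ is a product of members of $F$. By Lemma 8 with $B=\Sigma$, the set $R(F,z)$ together with the strings shorter than $d$ covers $P$. For fixed $d$ this list has size polynomial in $k$ and $I$, and the proof of Lemma 3 applies.

Suppose no such $d$ exists, and fix $m\ge1$. Then there are $L\in\mathcal W$ and a string $a_1\cdots a_m$ that is not mapped into the minimal ideal of $M_L$. Let $L'$ be the set of all strings not mapped into that ideal. It is a Boolean combination of quotients of $L$, so $L'\in\mathcal W$. Choose a non-empty $z\notin L'$.

Take an alphabet of $k\ge2m$ letters, with blocks and keys as in Lemma 7. For a key $b$ let $\varphi$ map each $b_i$ to $a_i$ and every other letter to $z$. Let $\varphi_i$ agree with $\varphi$, except that $\varphi_i(b_i)=z$. Then
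$$J_b=\varphi^{-1}(L')\setminus\bigcup_i\varphi_i^{-1}(L')=\{w\mid alph(w)=alph(b),\ \varphi(w)\in L'\}$$
lies in $\mathcal W$ and contains $b$. These languages form a lock family of index at most $2^m|M_L|+1$, a bound independent of $k$. By Lemma 6, learning them takes at least $\frac12\lfloor k/m\rfloor^m-1$ MQs. As $m$ is arbitrary, no polynomial bound exists. □

Proof of Theorem 4: Let $M_L$ be completely regular. Then each $M_B$ is completely regular and hence a semilattice of completely simple semigroups [10]. Its least component is $K_B$. In particular, $[v]\in K_B$ whenever $alph(v)=B$.

We construct sets $F_B\subseteq B^*$, depending only on $B$ and $N$, with $p\cdot F_B=p\cdot B^*$ for all $p\in P$. Put $F_\emptyset=\{\varepsilon\}$. For non-empty $B$ put
$$F'=\bigcup_{a\in B}F_{B\setminus\{a\}},\qquad F=F'BF',\qquad F_B=F'\cup R(F,u_B).$$
A string over $B$ that misses a letter is dealt with by $F'$, by induction.

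If $alph(w)=B$, repeatedly cut off the shortest prefix containing all letters of $B$, and attach the final remainder to the last factor. Each factor is mapped into $K_B$. Each also has the form $xay$, where $a$ is a letter and both $x$ and $y$ miss a letter of $B$. By induction its effect on any pair is achieved by a member of $F$, so Lemma 8 applies.

The recursion has depth $k$, and each level increases the total length polynomially. For fixed $k$, the set $F_\Sigma$ is thus computable in time polynomial in $I$ and covers $P$. We use it as the list of contexts.

For the lower bound, let $w$ be a square-free string of length $m$. In the syntactic monoid of $\{w\}$, the square of every non-empty string is mapped to zero. So this monoid satisfies $s^2=s^3$, and hence $s^{\omega+2}=s^2$. Over three letters there are $2^{\Omega(m)}$ such strings [20]. Their singletons form a lock family of index $m+2$, and Lemma 6 applies. □
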